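\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Closing the View Cycle of Init-Net: A Nonlinear Balian--Low Theorem for Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Init-Net, the initialization network of iLAMA-Net, completes a sparse-view sinogram by repeatedly applying one convolutional network that advances all views by $1/p$ of their spacing. After $p$ applications the data should return, shifted by one view. We ask whether any network can close this cycle. For arbitrary sequences of views in $[-1,1]^D$, we prove that a continuous solution exists if and only if $p$ divides $D$. Otherwise, every network whose first $p-1$ iterates are $L$-Lipschitz has worst-case closure error at least $1/(L+1)$, regardless of its size. For $D\ge2$, the order $1/L$ is attained by ReLU networks that see only three adjacent views. For single-channel two-dimensional CNNs on sufficiently large arrays, the lower bound holds for every $p\ge2$. We also prove that if a compact translation-invariant class of signals is determined by its integer samples, then these samples fill no ball of $\ell^\infty$. The proofs attach a Conley index to a nonlinear convolution and show that it is multiplicative under composition.
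\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse-view computed tomography measures only one view in every $p$, and many reconstruction methods begin by estimating the missing views with a convolutional neural network (CNN). Rotating the object shifts its sinogram, so the same network can be used at every angle.

Ding, Zhang, Wang, Ye and Chen \cite[Section 5.1]{lama} build their Init-Net on this symmetry. They train a single CNN $\Psi$ to advance the measured views by one fine angular step, and they generate all missing views by iterating it. Since $p$ fine steps make one coarse step, their design asks that
\begin{equation}\label{eq:root}
\Psi^p\approx S,
\end{equation}
where $S$ is the shift by one measured view. Thus $\Psi$ is meant to be an iterative $p$-th root of the shift. We ask whether such a root exists, and how well a stable network can approximate one.

For a linear filter with $D\times D$ symbol $A(\zeta)$, equality in \eqref{eq:root} gives $(\det A(\zeta))^p=\zeta^D$, and winding numbers force $p\mid D$. A nonlinear network has no symbol, and we will see that it can do much better than every linear filter. Nevertheless, the obstruction survives. We prove the following.
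(i) The shift on $([-1,1]^D)^\Z$ has a continuous $p$-th root exactly when $p\mid D$. If $p\nmid D$, the worst-case error in \eqref{eq:root} is at least $1/(L+1)$, where $L$ is the Lipschitz constant of the generated views (Theorem~\ref{thm:main}).
(ii) If $p\nmid D$ and $\Psi(0)=0$, the worst-case relative error is at least $1$, with no Lipschitz assumption (Theorem~\ref{thm:relative}).
(iii) If $D\ge2$ or $p=2$, ReLU networks achieve absolute error $40p^3/L$, so the bound in (i) has the right order in $L$ (Theorem~\ref{thm:upper}).
(iv) On a compact translation-invariant class of signals, the integer samples cannot both determine the signal and vary freely (Theorem~\ref{thm:sampling}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:analysis} constructs the index and proves the lower bounds. Section~\ref{sec:networks} gives the matching networks and treats finite arrays. Section~\ref{sec:classes} derives the consequences for sampling, and Section~\ref{sec:conclusion} states what remains open.

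\section{Related Work}\label{sec:related}

\subsection{Sinogram completion and stability}

CNNs were used to synthesize missing views in \cite{lee}, and the recursion studied here comes from \cite{lama}. Instabilities of learned reconstruction were documented in \cite{antun}. The accuracy--stability trade-offs in \cite{kernel} start from distinct objects with nearly equal measurements. Our bounds assume no such pair. They follow from locality and rotational symmetry.

\subsection{Balian--Low theorems for shift-invariant spaces}

The closest results concern linear spaces. Aldroubi, Sun and Wang \cite{asw} and Tessera and Wang \cite{tw} showed that invariance under a finer lattice conflicts with good localization of generators. Hardin, Northington and Powell \cite[Theorem 1.3]{hnp} proved the sharp version. On the line it implies the following: if the integer translates of $f_1,\dots,f_D$ form a Riesz basis of a $\frac1p\Z$-invariant space and $p\nmid D$, then $\int|x||f_k(x)|^2dx=\infty$ for some $k$. A related classical fact, contained in Beurling's density theorems, is that no set is both sampling and interpolating for the bounded functions with spectrum in an interval; see \cite{ou}.

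We obtain both phenomena without linear structure or differentiability. Our localization hypothesis is continuity in the product topology, so we do not recover the sharp decay exponent of \cite{hnp}.

\subsection{Iterative roots and the Conley index}

The full shift on $k$ symbols has a $p$-th root exactly when $k$ is a $p$-th power \cite{lind}, and reversible cellular automata on finite alphabets have a multiplicative index \cite{gnvw}. These results rest on counting. For the alphabet $[-1,1]^D$, mean dimension \cite{lw} shows only that a root would have mean dimension $D/p$, and this invariant need not be an integer.

Bhat and Gopalakrishna \cite{bg} study iterative roots on finite-dimensional cubes. Their Example 2.8, applied to sequences of period two, excludes exact roots when $D=1$ and $p$ is even. No single period gives an obstruction when $p$ is odd or $D$ is even. In those cases the cyclic shift on $\R^{DV}$ has an orthogonal $p$-th root, which can be transferred radially from the ball to the cube. They also prove that a map with a fixed point on the boundary of a cube is a uniform limit of squares. This suggested our use of a corner of the cube in Section~\ref{sec:upper}.

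We use the Conley index for maps as developed by Mrozek \cite{mrozek} and Franks and Richeson \cite{fr}. We turn an implicit recurrence into a map by a singular perturbation, an idea taken from the anti-integrable limit of Aubry and Abramovici \cite{aa}. Kennedy and Yorke \cite{ky} apply cohomology to related delay equations. The direct-sum argument in Lemma~\ref{lem:composition} adapts the usual proof that the Fredholm index is additive. To our knowledge, the resulting index has not been used for nonlinear convolutions or roots of shifts before.

\section{Background}\label{sec:background}

\subsection{View Recursion of Init-Net}

Let $p\ge2$ be the downsampling rate and $D$ the number of entries in a view. We index views by $\Z$ and return to finite arrays in Section~\ref{sec:finite}. Write $|\cdot|$ for the maximum norm, $\norm x=\sup_j|x_j|$, and $(Sx)_j=x_{j+1}$. Let
\[
K_n=([-1,1]^n)^\Z,\qquad \partial K_n=\{x\in K_n:\ |x_j|=1\text{ for some }j\}.
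\]
Sequence spaces carry the product topology, so $K_n$ is compact and metrizable. Lipschitz constants refer to $\norm\cdot$.

For a full sinogram $z\in(\R^D)^\Z$, put $P_0z=(z_{pj})_{j\in\Z}$ and $s_i=P_0S^iz$. Init-Net is trained so that $\Psi(s_{i-1})\approx s_i$ for $1\le i\le p$, and it fills in the missing views with $\Psi(s_0),\dots,\Psi^{p-1}(s_0)$. The identity $s_p=Ss_0$ leads to \eqref{eq:root}. Each $s_i$ is again sparse-view data, so we normally take $\Psi$ to map the normalized data range $K_D$ into itself.

\begin{definition}[Convolutional map]
A map $F:K_n\to(\R^m)^\Z$ is \emph{convolutional} if $F(x)_j=f(S^jx)$ for a continuous function $f:K_n\to\R^m$, called its \emph{rule}. It has \emph{radius} $r$ if $f$ depends only on $x_{-r},\dots,x_r$.
\end{definition}

This class contains all stride-one CNNs with continuous activations, together with their uniform limits.

\begin{definition}[Closure error and stability constant]
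For a convolutional map $\Psi:K_D\to K_D$, set
\[
\varepsilon(\Psi)=\sup_{x\in K_D}\norm{\Psi^p(x)-Sx},\qquad L(\Psi)=\max_{1\le i\le p-1}\Lip(\Psi^i).
\]
\end{definition}

For reference, the zero map has $\varepsilon=1$ and $L=0$.

\subsection{Conley Index for Maps}

Let $H:\R^N\to\R^N$ be continuous. A compact set $B$ is \emph{isolating} if every two-sided orbit contained in $B$ lies in its interior. The union of these orbits then has a filtration pair $(X,Y)$ homeomorphic to a finite simplicial pair. The map $H$ induces a pointed self-map of $X/Y$, which is independent of the pair up to shift equivalence \cite[Theorems 3.7, 3.8 and 4.3]{fr}.

Let $b_q(H,B)$ be the number of nonzero eigenvalues, with algebraic multiplicity, of the induced map on $\widetilde H_q(X/Y;\mathbb C)$. Shift equivalence preserves this number. We use three standard properties.
\begin{enumerate}
\item[(C1)] If $B$ is isolating for every member of a continuous family $H_t$, $0\le t\le1$, then $b_q(H_t,B)$ is independent of $t$ \cite[Theorem 4.9]{fr}.
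\item[(C2)] $b_q(H\times H',B\times B')=\sum_{i+k=q}b_i(H,B)\,b_k(H',B')$.
\item[(C3)] Suppose that $0\in\operatorname{int}B$ and that $H$ agrees on $B$ with a linear isomorphism having no eigenvalue on the unit circle and $u$ eigenvalues outside it. Then $b_u=1$ and $b_q=0$ for $q\ne u$ \cite{mrozek}.
\end{enumerate}
Property (C2) is the K\"unneth formula: $(X\times X',(Y\times X')\cup(X\times Y'))$ is a filtration pair for the product, and its pointed map is the smash product of the two pointed maps.

\section{Closure Analysis of Init-Net}\label{sec:analysis}

Our substitute for the winding number comes from reading the equation $F(x)=0$ as a dynamical system in which the view index is time.

\begin{definition}[Admissibility]
A convolutional map $F:K_n\to(\R^n)^\Z$ is \emph{admissible} if it has no zero in $\partial K_n$. An \emph{admissible homotopy} is a family of admissible maps $F_t$, $0\le t\le1$, whose rules are jointly continuous in $(t,x)$.
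\end{definition}

Let $f$ be the rule of $F$. For an integer $r\ge1$, define $f^{[r]}(x_{-r+1},\dots,x_{r-1})$ by clipping these entries to $[-1,1]^n$, setting all other entries to zero, and applying $f$. For $\eta>0$, define a homeomorphism of $\R^{2rn}$ by
\[
H_F(x_{-r},\dots,x_{r-1})=\bigl(x_{-r+1},\dots,x_{r-1},\ \eta^{-1}f^{[r]}(x_{-r+1},\dots,x_{r-1})-x_{-r}\bigr).
\]
Its two-sided orbits in $B=[-1,1]^{2rn}$ correspond exactly to the sequences $x\in K_n$ that satisfy
\begin{equation}\label{eq:delay}
f^{[r]}(x_{j-r+1},\dots,x_{j+r-1})=\eta\,(x_{j+r}+x_{j-r})\qquad(j\in\Z).
\end{equation}

\begin{definition}[Index]
When $B$ is isolating for $H_F$, the \emph{index} of $F$ is the Laurent polynomial
\[
I(F)=\sum_q b_q(H_F,B)\,T^{\,nr-q}\in\Z[T,T^{-1}].
\]
\end{definition}

We suppress $r$ and $\eta$ from the notation. Every assertion about indices is meant for all $r\ge r_0$ and $0<\eta\le\eta_0$, with thresholds depending on the maps involved. Each proof uses finitely many such assertions, so one pair $(r,\eta)$ serves for all of them. Three lemmas lead to the main theorem.

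\begin{lemma}\label{lem:index}
The index is defined for every admissible map and has the following properties.
\begin{enumerate}
\item[(a)] $I(F_0)=I(F_1)$ for every admissible homotopy $F_t$.
\item[(b)] $I(F\oplus F')=I(F)I(F')$ for admissible $F,F'$, where $(F\oplus F')(x,y)=(F(x),F'(y))$.
\item[(c)] Let $F=\sum_{|k|\le m}A_kS^k$ with real $n\times n$ matrices $A_k$, and put $A(\zeta)=\sum_kA_k\zeta^k$. If $\det A(\zeta)=c\,\zeta^\kappa$ with $c\ne0$, then $F$ is admissible and $I(F)=T^\kappa$.
\end{enumerate}
In particular, $I(a\,\mathrm{id})=1$ and $I(aS)=T^n$ on $K_n$ for every $a>0$.
\end{lemma}

\begin{proof}
Let $F_t$ be an admissible homotopy with rules $f_t$. The function $(t,x)\mapsto\norm{F_t(x)}$ is lower semicontinuous and positive on the compact set $[0,1]\times\{x\in K_n:|x_0|=1\}$. By shift invariance, there is $\mu>0$ such that $\norm{F_t(x)}\ge\mu$ for all $t$ and all $x\in\partial K_n$.

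By uniform continuity, $|f_t^{[r]}-f_t|<\mu/2$ on $[0,1]\times K_n$ for all large $r$. If also $\eta<\mu/4$, then \eqref{eq:delay} has no solution in $\partial K_n$ for any $t$. Hence $B$ is isolating for every $H_{F_t}$. A constant homotopy shows that the index is defined, and (C1) gives (a).

After a permutation of coordinates, $H_{F\oplus F'}=H_F\times H_{F'}$. Thus (C2) gives (b).

In (c), the inverse of $A(\zeta)$ is a Laurent polynomial. So $F$ is injective and therefore admissible. For $r>m$, the map $H_F$ agrees on $B$ with an invertible block companion matrix. Its characteristic polynomial has degree $2rn$ and is a nonzero multiple of
\[
\zeta^{nr}\det\bigl(A(\zeta)-\eta(\zeta^r+\zeta^{-r})I_n\bigr).
\]
On $|\zeta|=1$ this differs from $c\,\zeta^{nr+\kappa}$ by $O(\eta)$, uniformly in $r$. For small $\eta$, Rouch\'e's theorem gives $nr+\kappa$ roots inside the circle and none on it. There are thus $nr-\kappa$ roots outside, and (C3) gives $I(F)=T^\kappa$.
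\end{proof}

The next lemma shows that the index is multiplicative under composition. It allows the outer map to depend on the input as a parameter.

\begin{lemma}\label{lem:composition}
Let $\phi:K_n\to K_n$ be convolutional. Let $G_t:K_n\times K_n\to(\R^n)^\Z$, $0\le t\le1$, be a jointly continuous family of convolutional maps with $G_0(x,y)=\psi(y)$. Suppose that, for some $\theta\in[0,1)$,
\begin{equation}\label{eq:theta}
G_t(x,y)=0\ \Longrightarrow\ \norm y\le\theta,
\qquad\text{and}\qquad
\norm{\phi(x)}>\theta\quad\text{for }x\in\partial K_n.
\end{equation}
Then $\phi$, $\psi$ and $C(x)=G_1(x,\phi(x))$ are admissible, and $I(C)=I(\psi)I(\phi)$.
\end{lemma}

\begin{proof}
Admissibility of $\phi$ and $\psi$ is immediate from \eqref{eq:theta}. If $C(x)=0$, then $\norm{\phi(x)}\le\theta$, so $C$ is admissible too. On $K_{2n}=K_n\times K_n$, follow these three homotopies in order:
\begin{align*}
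&\bigl(\phi(x)-ty,\ \ G_t(x,y)\bigr),\\
&\bigl(\phi(x)-y,\ \ (1-t)G_1(x,y)+tC(x)\bigr),\\
&\bigl((1-t)\phi(x)-y,\ \ C(x)\bigr).
\end{align*}
At a zero of the first, $\norm y\le\theta$ and $\phi(x)=ty$. At a zero of the second, $y=\phi(x)$, so the second component equals $G_1(x,y)$ and again $\norm y\le\theta$. At a zero of the third, $\norm{\phi(x)}\le\theta$ and $y=(1-t)\phi(x)$.

In every case $\norm y\le\theta$ and $\norm{\phi(x)}\le\theta$, so neither $y$ nor $x$ lies in $\partial K_n$. The homotopies are therefore admissible. They join $\phi\oplus\psi$ to $(x,y)\mapsto(-y,C(x))$. Rotating the two output components through a right angle does not change the zeros and leads to $C\oplus\mathrm{id}$. Lemma~\ref{lem:index} now gives $I(\phi)I(\psi)=I(C)$.
\end{proof}

We apply this to the odd parts of the iterates of $\Psi$.

\begin{lemma}\label{lem:divisibility}
Let $\Psi:K_D\to K_D$ be convolutional with $\varepsilon=\varepsilon(\Psi)<1$. Suppose that
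\begin{equation}\label{eq:separation}
\norm{\Psi^i(x)-\Psi^i(-x)}>2\varepsilon\qquad(x\in\partial K_D,\ 1\le i\le p-1).
\end{equation}
Then $p$ divides $D$.
\end{lemma}

\begin{proof}
If $\Psi(u)=\Psi(v)$, then $\Psi^p(u)=\Psi^p(v)$, and hence
\begin{equation}\label{eq:fibers}
\norm{u-v}=\norm{Su-Sv}\le2\varepsilon.
\end{equation}
Define convolutional self-maps of $K_D$ by
\[
\psi_i(x)=\tfrac12\bigl(\Psi^i(x)-\Psi^i(-x)\bigr),\qquad
m_i(x)=\tfrac12\bigl(\Psi^i(x)+\Psi^i(-x)\bigr).
\]
Fix $1\le i\le p-1$. Let $M(x,y)$ be obtained by clipping each scalar entry $m_i(x)_{j,c}$ to the interval $[\,|y_{j,c}|-1,\ 1-|y_{j,c}|\,]$. Then $tM(x,y)\pm y\in K_D$ for $0\le t\le1$, so we may set
\[
G_t(x,y)=\tfrac12\bigl(\Psi(tM(x,y)+y)-\Psi(tM(x,y)-y)\bigr).
\]
We have $G_0(x,y)=\psi_1(y)$. By \eqref{eq:fibers}, $G_t(x,y)=0$ implies $\norm y\le\varepsilon$. By \eqref{eq:separation}, $\norm{\psi_i(x)}>\varepsilon$ on $\partial K_D$.

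Since $m_i(x)\pm\psi_i(x)=\Psi^i(\pm x)\in K_D$, no clipping occurs when $y=\psi_i(x)$. Therefore $G_1(x,\psi_i(x))=\psi_{i+1}(x)$. Lemma~\ref{lem:composition}, with $\phi=\psi_i$ and $\theta=\varepsilon$, yields
\[
I(\psi_{i+1})=I(\psi_1)I(\psi_i).
\]

Finally, $\norm{\psi_p(x)-Sx}\le\varepsilon<1$ on $K_D$, while $\norm{Sx}=1$ on $\partial K_D$. The straight homotopy from $\psi_p$ to $S$ is thus admissible. We conclude that
\[
I(\psi_1)^p=I(\psi_p)=T^D.
\]
Comparing the highest powers of $T$ shows that $p\mid D$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $D\ge1$.
\begin{enumerate}
\item[(a)] There is a continuous map $\Psi:K_D\to K_D$ with $\Psi^p=S$ if and only if $p\mid D$.
\item[(b)] If $p\nmid D$, every convolutional map $\Psi:K_D\to K_D$ with $L(\Psi)<\infty$ satisfies
\[
\varepsilon(\Psi)\ge\frac1{L(\Psi)+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $p\mid D$, split each view into $p$ equal groups, $x_j=(x_j^0,\dots,x_j^{p-1})$. Then $\Psi(x)_j=(x_j^1,\dots,x_j^{p-1},x_{j+1}^0)$ satisfies $\Psi^p=S$.

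Conversely, a continuous solution commutes with $S=\Psi^p$, so it is convolutional. It is injective and has $\varepsilon(\Psi)=0$. Hence \eqref{eq:separation} holds, and $p\mid D$.

(b) Write $\varepsilon=\varepsilon(\Psi)$ and $L=L(\Psi)$, and suppose that $\varepsilon<1/(L+1)$. For $x\in\partial K_D$ and $1\le i\le p-1$, the Lipschitz bound on $\Psi^{p-i}$ gives
\[
L\norm{\Psi^i(x)-\Psi^i(-x)}\ge\norm{\Psi^p(x)-\Psi^p(-x)}\ge2-2\varepsilon>2L\varepsilon.
\]
Thus $L>0$ and \eqref{eq:separation} holds. Lemma~\ref{lem:divisibility} gives $p\mid D$, a contradiction.
\end{proof}

If the network maps the empty scan to itself, the relative error has a lower bound that involves no Lipschitz constant. Here $\Psi$ need not preserve $K_D$.

\begin{theorem}\label{thm:relative}
Let $p\nmid D$. Let $\Psi(x)_j=f(x_{j-m},\dots,x_{j+m})$, where $f:\R^{(2m+1)D}\to\R^D$ is continuous and $f(0)=0$. Then for every $a>0$ there is a sequence $x$ with
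\[
0<\norm x\le a\qquad\text{and}\qquad\norm{\Psi^p(x)-Sx}\ge\norm x.
\]
\end{theorem}

\begin{proof}
Suppose that $\norm{\Psi^p(x)-Sx}<\norm x$ whenever $0<\norm x\le a$. Then $\Psi^p(x)\ne0$ for these $x$. Since $\Psi(0)=0$, also $\Psi^i(x)\ne0$ for $0\le i\le p$.

By continuity, choose $b\in(0,a]$ with $\Psi^i(bK_D)\subset aK_D$ for $0\le i\le p$. Put
\[
\phi_i(x)=a^{-1}\Psi^i(bx),\qquad \psi(y)=a^{-1}\Psi(ay).
\]
On $K_D$ these maps vanish only at $0$, and $\phi_{i+1}=\psi\circ\phi_i$. Lemma~\ref{lem:composition}, with $G_t(x,y)=\psi(y)$ and $\theta=0$, gives $I(\phi_p)=I(\psi)^pI(\phi_0)=I(\psi)^p$.

Moreover, $\norm{\phi_p(x)-(b/a)Sx}<(b/a)\norm x$ for nonzero $x\in K_D$. So the straight homotopy from $\phi_p$ to $(b/a)S$ is admissible. Hence $I(\psi)^p=T^D$, which contradicts $p\nmid D$.
\end{proof}

The zero map attains equality in Theorem~\ref{thm:relative}. If $\Psi$ is positively homogeneous, we may rescale $x$ to have norm one. Thus, when $p\nmid D$, linear filters and bias-free ReLU networks have closure error at least $1$ on $K_D$.

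\section{Optimal Networks and Finite Arrays}\label{sec:networks}

\subsection{Networks Attaining the Order $1/L$}\label{sec:upper}

ReLU networks with biases can make the closure error arbitrarily small. Our network compresses each view into a small region near a corner of the cube. It passes the view through $p-1$ such regions, and then expands it at the neighboring position.

We work on $Q=[0,1]^D$. Fix $0<\delta\le1/(4p)$, and define weights $w_n=1-2p\delta$ if $p\mid n$ and $w_n=\delta$ otherwise. Note that $\delta\le w_n\le1$. Let $U=\prod_{k=0}^{p-1}[0,w_k]^D$, and let $W\subset U$ consist of the tuples $u=(u_0,\dots,u_{p-1})$ with at most one nonzero component. Vector inequalities, positive parts and addition of scalars are understood coordinatewise.

\begin{lemma}\label{lem:code}
Suppose that $D\ge2$ or $p=2$. There are piecewise linear $2p$-Lipschitz maps $e:W\to Q$ and $g=(g_0,\dots,g_{p-1}):Q\to U$ such that $g\circ e=\mathrm{id}_W$ and
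\begin{equation}\label{eq:code}
u_0\le e(u)\le u_0+2p\delta,\qquad x-2p\delta\le g_0(x)\le x.
\end{equation}
\end{lemma}

\begin{proof}
We first construct a piecewise linear $2p$-Lipschitz map $e$ that satisfies the first part of \eqref{eq:code} and
\begin{equation}\label{eq:inverse}
|u-u'|\le2p\,|e(u)-e(u')|\qquad(u,u'\in W).
\end{equation}
Its values then lie in $Q$ by the choice of $w_0$. If $D=1$ and $p=2$, the map $e(u)=\delta+u_0-u_1$ has these properties.

If $D\ge2$, let $v_k=2(k,p-1-k,0,\dots,0)$, so that $|v_k|\le2p-2$. For $u$ supported on component $k$, set
\[
e(u)=u_k+\min(|u_k|,\delta)\,v_k.
\]
The first part of \eqref{eq:code} is clear. The map is $(2p-1)$-Lipschitz on each component. For $u,u'$ on different components, nonnegativity gives
\[
|e(u)-e(u')|\le\max(|e(u)|,|e(u')|)\le(2p-1)|u-u'|.
\]

To prove \eqref{eq:inverse}, let $u$ have value $a$ on component $i$ and let $u'$ have value $b$ on component $k$, with $|a|\ge|b|$. Put $\alpha=\min(|a|,\delta)$, $\beta=\min(|b|,\delta)$ and $\Delta=|e(u)-e(u')|$.

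If $i=k$, a coordinate at which $a$ is largest shows that $\Delta\ge|a|-|b|\ge\alpha-\beta\ge0$. Hence $|a-b|\le\Delta+(\alpha-\beta)|v_k|\le2p\Delta$.

If $i\ne k$, one of the two components has weight $\delta$, so $|b|=\beta\le\alpha$. In one of the first two coordinates, $v_i$ exceeds $v_k$ by at least $2$. That coordinate gives $\Delta\ge2\alpha-|b|\ge|b|$. Therefore
\[
|u-u'|=|a|\le|e(u)|\le\Delta+(2p-1)|b|\le2p\Delta.
\]

It remains to define $g$. Extend each scalar coordinate of $e^{-1}$ by McShane's formula,
\[
\tilde g_{k,c}(x)=\min_{u\in W}\bigl(u_{k,c}+2p\,|x-e(u)|\bigr).
\]
This function is $2p$-Lipschitz. It is piecewise linear, being a finite minimum of value functions of linear programs. By \eqref{eq:inverse}, $\tilde g\circ e=\mathrm{id}_W$. Obtain $g$ by clipping $\tilde g_k$ to $[0,\delta]$ for $k\ge1$, and clipping $\tilde g_0(x)$ to the nonempty interval $[(x-2p\delta)_+,\min(x,w_0)]$. This preserves the Lipschitz bound and gives the second part of \eqref{eq:code}. By the first part, it changes nothing on $e(W)$.
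\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $D\ge2$ or $p=2$. For every $L>0$ there is a ReLU network $\Psi:K_D\to K_D$ of radius one with $L(\Psi)\le L$ and $\varepsilon(\Psi)\le40p^3/L$. Consequently, if also $p\nmid D$, then
\[
\frac1{L+1}\ \le\ \inf\{\varepsilon(\Psi):\Psi\text{ convolutional},\ L(\Psi)\le L\}\ \le\ \frac{40p^3}{L}.
\]
\end{theorem}

\begin{proof}
If $L<32p^3$, take the zero map. Otherwise let $\delta=8p^2/L\le1/(4p)$.

Put $\mathcal U=\prod_{n\in\Z}[0,w_n]^D$. Let $\mathcal Y\subset\mathcal U$ be the set of sequences in which the positions of any two nonzero entries differ by at least $p$. Define
\begin{align*}
\Gamma&:Q^\Z\to\mathcal U,&\Gamma(x)_{pj+k}&=g_k(x_j)\quad(0\le k<p),\\
N&:\mathcal U\to\mathcal Y,&N(u)_n&=\Bigl(u_n-\max_{0<|m-n|<p}|u_m|\Bigr)_+,\\
R&:\mathcal Y\to\mathcal Y,&R(u)_n&=(w_n/w_{n+1})\,u_{n+1},\\
E&:\mathcal Y\to Q^\Z,&E(u)_j&=e(u_{pj},\dots,u_{pj+p-1}).
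\end{align*}
The entry $N(u)_n$ is nonzero only if $|u_n|>|u_m|$ whenever $0<|m-n|<p$. So $N$ does take values in $\mathcal Y$. It is $2$-Lipschitz and fixes $\mathcal Y$ pointwise. In particular, $N\Gamma E=\mathrm{id}_{\mathcal Y}$.

Set $\Psi=ERN\Gamma$. This map commutes with $S$, and $\Psi(x)_j$ is a continuous piecewise linear function of $x_{j-1},x_j,x_{j+1}$. Every such function is realized exactly by a ReLU network \cite{arora}. For $i\ge1$,
\[
\Psi^i=ER^iN\Gamma,\qquad R^i(u)_n=(w_n/w_{n+i})\,u_{n+i}.
\]
It follows that $\Lip(\Psi^i)\le2p\cdot\delta^{-1}\cdot2\cdot2p=L$. Since $R^p$ is the shift by $p$, we also have $\Psi^p=SEN\Gamma$.

Let $u=N\Gamma(x)$. All positions $m$ with $0<|m-pj|<p$ have weight $\delta$, so $g_0(x_j)-\delta\le u_{pj}\le g_0(x_j)$. By \eqref{eq:code},
\[
x_j-(2p+1)\delta\le E(u)_j\le x_j+2p\delta.
\]
Thus $\norm{\Psi^p(x)-Sx}\le(2p+1)\delta$. The affine change from $[0,1]$ to $[-1,1]$ preserves Lipschitz constants and doubles the error. The result is at most $5p\delta=40p^3/L$. The lower bound is Theorem~\ref{thm:main}(b).
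\end{proof}

\subsection{Two-Dimensional CNNs on Finite Arrays}\label{sec:finite}

Init-Net also shares its weights along the detector direction. This removes the exceptional case $p\mid D$.

Say that a map on real $V\times D$ arrays is a \emph{single-channel CNN with radii $(m,m')$} if every output entry at distance at least $m$ and $m'$ from the respective edges is one fixed continuous function of the surrounding $(2m+1)\times(2m'+1)$ patch. This allows any padding and any number of hidden channels. On arrays, $S$ is the cyclic shift of the views, and $\varepsilon$ and $L$ are defined over $[-1,1]^{V\times D}$.

\begin{corollary}\label{cor:finite}
Let $p\ge2$ and $m\ge1$. Let $\Psi$ be a single-channel CNN with radii $(m,m')$, where $V>2pm$ and $D>2pm'$.
\begin{enumerate}
\item[(a)] If $\Psi$ preserves $[-1,1]^{V\times D}$ and $L(\Psi)<\infty$, then $\varepsilon(\Psi)\ge1/(L(\Psi)+1)$.
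\item[(b)] If $\Psi(0)=0$, then $\sup_{s\ne0}\norm{\Psi^p(s)-Ss}/\norm s\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply the patch function to arrays on $\Z^2$ that do not depend on the detector index. This defines a map $\bar\Psi$ of radius $m$ on scalar sequences.

Index the finite array from zero, and put $(j_0,k_0)=(pm,pm')$. Given a scalar sequence $x$, let $s_{j,k}=x_{j-j_0}$. The computation of entry $(j_0,k_0)$ through $p$ iterations uses only patches inside the array. Hence
\[
\Psi^i(s)_{j_0,k_0}=\bar\Psi^i(x)_0\quad(1\le i\le p),\qquad (Ss)_{j_0,k_0}=x_1.
\]
Apply these identities to all shifts of $x$. In case (a), $\bar\Psi$ preserves $K_1$, with $\varepsilon(\bar\Psi)\le\varepsilon(\Psi)$ and $L(\bar\Psi)\le L(\Psi)$. In case (b), the worst-case relative error of $\bar\Psi$ is at most that of $\Psi$, because $\norm s\le\norm x$. Since $p\nmid1$, Theorems~\ref{thm:main} and~\ref{thm:relative} apply to $\bar\Psi$.
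\end{proof}

The condition on $V$ is sharp up to a factor of two. If $V=pm+1$ and the padding is circular, then $\Psi=S^{-m}$ has radius $m$ and satisfies $\Psi^p=S$.

The network in \cite{lama} has radii $(12,84)$ and is tested with $D=512$ and $(V,p)=(64,16)$ or $(128,8)$. Those arrays are too small for Corollary~\ref{cor:finite}. The corollary applies to that architecture on larger arrays.

\section{Rotation-Invariant Classes of Sinograms}\label{sec:classes}

We now apply the index to the data themselves. A class of objects that is invariant under one fine rotation has a set $\mathcal Z\subset(\R^D)^\Z$ of full sinograms with $S\mathcal Z=\mathcal Z$. Part (a) below is the nonlinear counterpart of the divisibility condition in \cite{tw,hnp}. It concerns data produced by a convolutional generator with $d$ free parameters per measured view.

\begin{corollary}
Let $\mathcal Z\subset(\R^D)^\Z$ satisfy $S\mathcal Z=\mathcal Z$.
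\begin{enumerate}
\item[(a)] Suppose that $\mathcal Z$ is compact, that $P_0$ is injective on $\mathcal Z$, and that $P_0\mathcal Z=\Lambda(K_d)$ for an injective convolutional map $\Lambda$. Then $p\mid d$.
\item[(b)] Suppose that $P_0\mathcal Z=K_D$ and $p\nmid D$. Then every convolutional map $\Psi:K_D\to K_D$ with $L=L(\Psi)<\infty$ has completion error
\[
\sup_{z\in\mathcal Z}\ \max_{1\le i\le p-1}\norm{\Psi^i(P_0z)-P_0S^iz}\ge\frac1{(L+1)^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By compactness, $J=\Lambda^{-1}P_0:\mathcal Z\to K_d$ is a homeomorphism. It satisfies $JS^p=SJ$. So $JSJ^{-1}$ is a continuous $p$-th root of the shift on $K_d$, and Theorem~\ref{thm:main}(a) applies.

(b) Let $\gamma$ be the completion error. For $z\in\mathcal Z$, put $s_i=P_0S^iz\in K_D$. Using the error bound for both $z$ and $Sz$, we get
\[
\norm{\Psi^p(s_0)-Ss_0}\le\norm{\Psi^{p-1}(\Psi(s_0))-\Psi^{p-1}(s_1)}+\norm{\Psi^{p-1}(s_1)-s_p}\le(L+1)\gamma.
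\]
Since $s_0$ ranges over $K_D$, Theorem~\ref{thm:main}(b) gives $(L+1)\gamma\ge1/(L+1)$.
\end{proof}

For a class invariant under all rotations, the obstruction holds for every $D$. It also holds near every data sequence.

\begin{theorem}\label{thm:sampling}
Let $\mathcal Z\subset C(\R,\R^D)$ be invariant under all translations and compact in the topology of locally uniform convergence. Suppose that the sampling map $\pi(z)=(z(j))_{j\in\Z}$ is injective on $\mathcal Z$. Then $\pi(\mathcal Z)$ has empty interior in $\ell^\infty(\Z;\R^D)$.
\end{theorem}

\begin{proof}
The map $\pi$ is a homeomorphism onto the compact shift-invariant set $\mathcal M=\pi(\mathcal Z)$, taken with the product topology. Translation by $t$ therefore induces a jointly continuous family of injective maps $\rho_t:\mathcal M\to\mathcal M$. They commute with $S$, and $\rho_0=\mathrm{id}$, $\rho_1=S$.

Suppose that $x^*+aK_D\subset\mathcal M$ for some $a>0$. Let $\Omega$ be the closure of the shift orbit of $x^*$, with a metric inducing its topology. Then $\Omega+aK_D\subset\mathcal M$. Define a continuous function on $[0,1]\times\Omega\times K_D$ by
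\[
f_t(\omega,x)=\bigl(\rho_t(\omega+ax)-\rho_t(\omega)\bigr)_0.
\]
We claim that there is a periodic sequence $(\omega_j)_{j\in\Z}$ in $\Omega$ such that none of the maps
\[
F_t(x)_j=f_t(\omega_j,S^jx),\qquad 0\le t\le1,
\]
has a zero in $\partial K_D$.

By compactness, for every integer $\nu\ge1$ there are $m$ and $\ell\ge1$ with $\dist(S^mx^*,S^{m+\ell}x^*)<1/\nu$. Repeating the block $S^mx^*,\dots,S^{m+\ell-1}x^*$ gives a periodic sequence with $\dist(S\omega^\nu_j,\omega^\nu_{j+1})<1/\nu$ for all $j$. If the claim fails, then after shifting indices we find $t_\nu\in[0,1]$ and $x^\nu\in K_D$ with
\[
|x^\nu_0|=1,\qquad f_{t_\nu}(\omega^\nu_j,S^jx^\nu)=0\quad(j\in\Z).
\]
Along a subsequence, $t_\nu\to t$, $x^\nu\to x$ and $\omega_j^\nu\to\bar\omega_j$ for each $j$. Then $\bar\omega_j=S^j\bar\omega_0$, and the limiting equations say that $\rho_t(\bar\omega_0+ax)=\rho_t(\bar\omega_0)$. Injectivity gives $x=0$, contradicting $|x_0|=1$. This proves the claim.

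Let $\ell$ be a period of the sequence given by the claim. Grouping $\ell$ consecutive views identifies $K_D$ with $K_{\ell D}$ and makes $F_t$ an admissible homotopy. Its endpoints are $F_0(x)_j=ax_j$ and $F_1(x)_j=ax_{j+1}$. In the grouped coordinates, the symbol of $F_1$ is $a$ times a cyclic block permutation matrix in which one block $I_D$ is replaced by $\zeta I_D$. Its determinant is $\pm a^{\ell D}\zeta^D$. Lemma~\ref{lem:index} gives
\[
1=I(F_0)=I(F_1)=T^D,
\]
a contradiction.
\end{proof}

For the unit ball of a Bernstein space, Theorem~\ref{thm:sampling} recovers the classical fact that $\Z$ is never both a set of uniqueness and a set of interpolation. The theorem itself assumes neither linearity nor a band limit.

\section{Conclusion}\label{sec:conclusion}

The view recursion of Init-Net asks a convolutional network to be a $p$-th root of the shift. We showed that such a root exists exactly when $p$ divides the dimension of a view. Otherwise the closure error is at least $1/(L+1)$, and this order in $L$ is optimal when $D\ge2$ or $p=2$. The same index extends the Balian--Low obstruction for shift-invariant spaces to nonlinear classes of signals.

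These are worst-case results for freely varying data. They do not conflict with the good average accuracy on clinical sinograms reported in \cite{lama}. We have not determined the optimal dependence on $p$. For $D=1$ and $p\ge3$ our lower bound holds, but we do not know whether the closure error can tend to zero as $L\to\infty$.

\end{document}
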